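# A second breakpoint for penalized splines with proportionally many knots

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study penalized splines of degree $p\ge1$ whose number $K$ of equidistant knots is proportional to the sample size $n$. The design is an independent sample from a continuous positive density, and the regression function is Lipschitz. Let $K_q$ be the index that separates light from heavy penalization for a penalty of order $q$. When $K_q\to0$, the error at the design points stays bounded, but the conditional mean integrated squared error is $\{\min(K_q^{-q},n^{1/\alpha})\}^{2-\alpha+o_P(1)}$. We identify the exponent $\alpha\in(0,1/p)$, which varies continuously with $K/n$ and does not depend on the penalty. There is thus a second breakpoint, at $K_q=n^{-1/(q\alpha)}$. For a uniform design, the growth exponent of the unpenalized fit peaks at $K/n=1$. For every degree, it takes the same value at two ratios $c=n/K$ exactly when they have the same value of $ce^{-c}$.

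*Some key words:* Double descent; Lebesgue constant; Mean integrated squared error; Penalty; Random design; Total positivity.

## 1. INTRODUCTION

Penalized splines (O'Sullivan, 1986; Eilers & Marx, 1996; Ruppert et al., 2003) have two smoothing parameters, the number of knots $K$ and the penalty constant $\lambda$. Claeskens et al. (2009) combined them into an index $K_q$. They showed that for $K_q<1$ the estimator behaves like a regression spline, with average variance of order $K/n$ however small the penalty is. They assumed $K=o(n)$ and a regular design, and remarked that integrated and averaged errors can then be treated alike. Equidistant knots are also used in numbers comparable to $n$, or larger (Eilers & Marx, 2010). We ask what happens below the breakpoint in that case, and how small $K_q$ must be before the penalty stops mattering.

The existing theory does not reach this range. Li & Ruppert (2008) and Wang et al. (2011) treat many knots with a penalty heavy enough to do the smoothing. The rates of Xiao (2019) and Huang & Su (2021) cover light penalties, under conditions that make the empirical and integrated norms equivalent on the spline space. For random designs, Huang (2003) proved this equivalence when $K\log n/n\to0$. If $K$ is proportional to $n$, a positive fraction of the B-splines meet no observation, and the equivalence fails.

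Proportional growth is the usual setting for double descent (Belkin et al., 2019). In the high-dimensional models of Hastie et al. (2022) and Mei & Montanari (2022), the unpenalized risk has a finite limit unless the numbers of parameters and observations are asymptotically equal. Muthukumar et al. (2020) discuss how random sampling affects the peak, and James et al. (2021, §10·8) illustrate the peak numerically with splines. We know of no calculation of its size for splines with equidistant knots.

We find the exact exponent of the integrated error for every degree, penalty order and limiting ratio $K/n$. Without a penalty the error grows polynomially at every ratio, and the peak and second descent appear in the exponent. The growth comes from rare stretches with about one observation per knot interval, along which noise is amplified geometrically.

Power laws produced by random products go back to Kesten (1973). The equation that we obtain for linear splines resembles that of Kesten et al. (1975) for random walks in a random environment; see Bouchaud et al. (1990) for related singularities of spectral densities. For general degree we use total positivity (Karlin, 1968) and the near multiplicativity of positive matrices (Furstenberg & Kesten, 1960). The main additional step reduces a least squares problem that is overdetermined in some places and underdetermined in others to local interpolation problems.

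## 2. ESTIMATION WITH MANY KNOTS

### 2·1. *Notation and model assumptions*

The data satisfy $Y_i=f(x_i)+\varepsilon_i$ for $i=1,\ldots,n$. Given the design, the errors are uncorrelated with mean zero and variance $\sigma^2>0$. The degree $p\ge1$ is fixed. We make the following assumptions.

(A1) The $x_i$ are independent with a continuous positive density $\rho$ on $[0,1]$, and $f$ is Lipschitz.

(A2) The knots are $j/L$ for $j=1,\ldots,K$, where $L=K+1$, and $n/L\to c\in(0,\infty)$.

A knot interval is called a *cell*. A cell near $x$ holds about $c\rho(x)$ observations on average. The design enters our results only through
$$\theta=\max_{0\le x\le1}c\rho(x)e^{-c\rho(x)}\in(0,1/e].$$

### 2·2. *Penalized splines*

Extend the knots equidistantly beyond $[0,1]$. Let $N(x)$ be the row vector of the $L+p$ B-splines that do not vanish on $(0,1)$, and let $N$ have rows $N(x_i)$. The estimator is $\hat f(x)=N(x)\hat\beta$, where $\hat\beta$ minimizes
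$$\|Y-N\beta\|^2+\mu\,\beta^tD\beta,\qquad \mu=\lambda L^{2q-1}.\tag{1}$$
Here $\lambda=\lambda_n$ is deterministic. With $\nabla_q$ the $q$th difference operator, we assume the following.

(A3) For fixed $q\in\{1,\ldots,p+1\}$ and $M<\infty$, the symmetric matrix $D$ satisfies $M^{-1}\|\nabla_q\beta\|^2\le\beta^tD\beta\le M\|\nabla_q\beta\|^2$ for all $\beta$.

This covers $\lambda$ times the integrated squared $q$th derivative for $q\le p$. After rescaling $\lambda$, it also covers difference penalties and the ridge penalty on truncated polynomials, for which $q=p+1$.

For $\lambda=0$ we take the limit as $\lambda\downarrow0$, which is the least squares spline of smallest penalty. It exists almost surely for $n\ge q$, because $N^tN+D$ is then positive definite.

The index of Claeskens et al. (2009) is
$$K_q=(K+p+1-q)(c_1\lambda/n)^{1/(2q)},$$
where $c_1>0$ depends on $q$ and $\rho$. Under (A2), $K_q^{2q}=\{c_1/c+o(1)\}\mu$.

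### 2·3. *Interpolating splines*

The splines of degree $p$ on $[0,\ell]$ with simple integer knots form a space of dimension $\ell+p$. Let $\Omega_\ell$ be the set of configurations $w=(t_1<\cdots<t_{\ell+p})$ of non-integer points of $(0,\ell)$ at which interpolation from this space is uniquely solvable. The Lebesgue constant of $w$ is
$$\Lambda(w)=\sup\{\|v\|_\infty:\ v\text{ is such a spline and }|v(t_i)|\le1\text{ for all }i\}.$$
Deterministic bounds for it were studied by de Boor (1975). We need the growth rate of its moments,
$$I_\ell(s)=\int_{\Omega_\ell}\Lambda(w)^s\,dw,\qquad \Phi(s)=\limsup_{\ell\to\infty}I_\ell(s)^{1/\ell}.$$
The function $\Phi$ depends only on $p$.

PROPOSITION 1. *On $[0,1/p)$, the function $\Phi$ is finite, continuous, nondecreasing and log-convex. Moreover, $\Phi(0)<e$ and*
$$\Phi(s)\ge\frac{\Gamma(1/p-s)\,\Gamma(1+s)}{\Gamma(1/p)}.\tag{2}$$
*For $p=1$, equality holds in (2) whenever $\Phi(s)\ge e$.*

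A nondecreasing convex function is strictly increasing once it exceeds its initial value. Hence the equation
$$\theta\,\Phi(\alpha)=1\tag{3}$$
has a unique solution $\alpha\in(0,1/p)$. This solution is continuous and strictly decreasing in $\theta$, and tends to $1/p$ as $\theta\to0$.

## 3. MEAN INTEGRATED SQUARED ERROR

Write $E_X$ and $\mathrm{var}_X$ for moments given the design, and put
$$\mathrm{AMSE}=\frac1n\sum_{i=1}^nE_X\{\hat f(x_i)-f(x_i)\}^2,\qquad \mathrm{MISE}=\int_0^1E_X\{\hat f(x)-f(x)\}^2dx.$$
Let $V=\int_0^1\mathrm{var}_X\{\hat f(x)\}\,dx$ be the integrated variance.

THEOREM 1. *Assume (A1)–(A3), and let $\alpha$ solve (3).*

*(a) If $\liminf K_q>0$, then $V=O_P(1)$.*

*(b) Let $K_q\to0$, with $\lambda=0$ allowed, and put $A_n=\min(K_q^{-q},n^{1/\alpha})$. Then $\mathrm{AMSE}\le\sigma^2+o(1)$, whereas*
$$\frac{\log\mathrm{MISE}}{\log A_n}\to2-\alpha$$
*in probability. The same limit holds with $V$ in place of* MISE.

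The integrated variance is therefore bounded in probability if and only if $K_q$ stays away from zero. Below the usual breakpoint the penalty continues to control it, through the power $K_q^{-q(2-\alpha)}$. On the logarithmic scale this lasts until $K_q=n^{-1/(q\alpha)}$, after which the error has the same exponent as that of the unpenalized fit.

The next statement follows from Theorem 1 and the monotonicity of $\alpha$ in $\theta$.

COROLLARY 1. *Under (A1)–(A3) with $\lambda=0$,*
$$\mathrm{MISE}=n^{\phi+o_P(1)},\qquad \phi=2/\alpha-1>2p-1.$$
*The exponent $\phi$ does not depend on $q$ or $D$. As a function of $r=\lim K/n$, it has the following properties.*

*(a) It is continuous, strictly increasing for $r<\min\rho$, constant for $\min\rho\le r\le\max\rho$, and strictly decreasing for $r>\max\rho$.*

*(b) Its maximum depends only on $p$, and it tends to $2p-1$ as $r\to0$ and as $r\to\infty$.*

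*(c) For the uniform design, $r=1/c$ and $r=1/c'$ give the same exponent if and only if $ce^{-c}=c'e^{-c'}$.*

For example, with a uniform design, $n/4$ knots and about $12.6n$ knots give the same exponent, whatever the degree. A nonuniform design widens the peak into a plateau of the same height.

## 4. SMALL SINGULAR VALUES OF THE DESIGN MATRIX

Theorem 1 rests on a power law for the spectrum of $N$. Let $\nu(u)$ be the number of singular values of $N$ in $(0,u]$.

THEOREM 2. *Assume (A1) and (A2).*

*(a) If $u_n\to0$ and $u_n\ge n^{-a}$ for some $a<1/\alpha$, then $\nu(u_n)=n\,u_n^{\alpha+o_P(1)}$.*

*(b) The smallest positive singular value of $N$ is $n^{-1/\alpha+o_P(1)}$.*

The proof shows that the order of $\nu(u)$ is determined by stretches of $\ell$ cells that contain $\ell+p$ points. At intensity $c$ per cell, a configuration of this kind has density $c^p(ce^{-c})^\ell$. This explains the form of (3), and why the exponent cannot distinguish a surplus of knots from a surplus of observations.

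## 5. EXPLICIT VALUES

For linear splines the mechanism can be seen directly. A cell with two points determines a line. If the following cells hold one point each, at relative positions $t_k$, then an error in that line is multiplied in turn by the factors $(1-t_k)/t_k$. Their moment of order $s$ is $\pi s/\sin(\pi s)$. By Proposition 1, equation (3) for $p=1$ and a uniform design is
$$\frac{\pi\alpha}{\sin(\pi\alpha)}=\frac{e^c}{c}.$$

Table 1. *Rounded exponents for linear splines and a uniform design*

| $K/n$ | 0.25 | 0.5 | 1 | 2.46 | 12.6 |
|---|---|---|---|---|---|
| $\alpha$ | 0.931 | 0.772 | 0.700 | 0.772 | 0.931 |
| $\phi$ | 1.15 | 1.59 | 1.86 | 1.59 | 1.15 |

For $p\ge2$ we have no closed form for $\Phi$, but (2) gives explicit lower bounds for $\phi$. For cubic splines, $\phi$ exceeds 5 at every ratio and exceeds 8 at the peak.

## 6. DISCUSSION

With proportionally many equidistant knots and a random design, a light penalty cannot be replaced by no penalty. The difference is not visible in the error at the design points, which stays bounded throughout.

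Our results identify exponents, and do not give constants or limit distributions. When $c$ is very large or very small, the responsible configurations are rare, and large samples may be needed before they appear. Knots at sample quantiles prevent the fluctuations of cell counts on which the analysis is based, and are not covered. Neither are data-driven choices of $\lambda$.

## APPENDIX. TECHNICAL DETAILS

Rescale $[0,1]$ to $[0,L]$, so that the knots are integers. The letter $C$ denotes constants that may depend on the fixed parameters, but not on $n$, $\mu$ or the lengths considered.

A *word* of length $\ell$ is a finite set of non-integer points of $(0,\ell)$. Let $n_k$ be its count in the $k$th cell, and let $N(w)$ be its B-spline design matrix, which has $\ell+p$ columns. Volume, written $dw$ or vol, is Lebesgue measure on the ordered points, summed over the possible counts.

Given a starting level $d_0=d$, the *levels* of a word are $d_k=d_{k-1}+1-n_k$. The word is *admissible from $d$* if all its levels lie in $\{0,\ldots,p\}$. We use the following results.

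(R1) Interpolation is uniquely solvable if and only if the $i$th point lies inside the support of the $i$th B-spline for every $i$ (Schoenberg & Whitney, 1953; de Boor, 2001, Ch. XIII). Here this means $i-p-1<t_i<i$. Equivalently, $w\in\Omega_\ell$ if and only if $w$ is admissible from $p$ and $d_\ell=0$.

(R2) The $p+1$ B-splines that are nonzero on a cell are translates of a fixed basis of the polynomials of degree at most $p$. Hence a spline $v$ on $[0,\ell]$ with coefficients $\beta$ satisfies $\|v\|_\infty\le\|\beta\|_\infty\le C\|v\|_\infty$ and $C^{-1}\|\beta\|^2\le\int v^2\le C\|\beta\|^2$. For $w\in\Omega_\ell$ it follows that, in spectral norm,
$$(\ell+p)^{-1/2}\Lambda(w)\le\|N(w)^{-1}\|\le C(\ell+p)^{1/2}\Lambda(w).$$

(R3) The design is a Poisson process of intensity $(n/L)\rho(x/L)$, conditioned to have $n$ points. By Stirling's formula, conditioning multiplies probabilities by at most $Cn^{1/2}$. For events determined by an interval of design probability at most $1/2$, the factor is at most $C$, because every point probability of the Poisson count outside the interval is $O(n^{-1/2})$.

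(R4) If $P$ is a nonzero polynomial of degree at most $p$ in each variable, then $|P|^{-s}$ is integrable over the unit cube for $0\le s<1/p$. In one variable, factorization and Hölder's inequality bound the integral by $C|a|^{-s}$, where $a$ is the leading coefficient. The general case follows by induction.

An admissible word has at most $p+1$ points in each cell, and has no run of $p+1$ empty cells. A unit Poisson process has density $e^{-\ell}$ with respect to $dw$. The admissible words of length $\ell$ therefore have volume at most
$$e^\ell(1-e^{-p-1})^{\lfloor\ell/(p+1)\rfloor}\le C\zeta^\ell\tag{4}$$
for some $\zeta<e$.

We prove four lemmas before turning to the results of the main text.

LEMMA 1. *To each word $w$ of length $\ell$ and starting level $d$ one can assign a matrix $T_d(w)$ with nonnegative entries and the following properties.*

*(a) Its dimensions depend only on $p$, $d$ and $d_\ell$. Concatenation of words corresponds to multiplication of matrices.*

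*(b) If $w$ has $\ell+p$ points, then $T_p(w)$ is the absolute value of the interpolation determinant in a basis that does not depend on $w$.*

*(c) The matrix is nonzero if and only if $w$ is admissible from $d$. If $w$ is admissible and $\ell\ge p$, all entries are positive.*

*(d) For fixed counts, the entries are polynomials of degree at most $p$ in each point.*

*Proof.* Let $e_0,\ldots,e_p$ be the coordinate vectors for $(v,v',\ldots,v^{(p)})$. Regard the element $e_{j_1}\wedge\cdots\wedge e_{j_m}$ of the exterior algebra, with $j_1<\cdots<j_m$, as a set of particles at the sites $j_1,\ldots,j_m$. We use three operators.

Taylor translation by $t$ induces $U_t=\exp(tB)$, where $B$ is the derivation with $Be_j=e_{j-1}$ and $Be_0=0$. The operator $B$ moves one particle down one step to an empty site, with coefficient one. So for $t>0$, the matrix $U_t$ is nonnegative, and has a positive entry for every move that lowers or fixes each particle while preserving their order. The operator $P^+\omega=\omega\wedge e_p$ adds a particle at site $p$. Contraction $P^-$ with the zeroth coordinate removes a particle from site $0$. These two operators are also nonnegative.

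To a cell with points at relative positions $t_1<\cdots<t_m$, assign
$$U_{1-t_m}P^-\cdots U_{t_2-t_1}P^-U_{t_1}P^+,$$
and to an empty cell assign $U_1P^+$. Retain only the rows and columns in which site $p$ is empty. Nothing is lost by this, since the next $P^+$ annihilates the other states. Let $T_d(w)$ be the product over the cells, acting on states with $d$ particles. After $k$ cells there are $d_k$ particles on $p$ sites. This gives (a), and shows that the product vanishes for inadmissible words.

For (b), use the basis $x^j/j!$, $0\le j<p$, and $(x-k)_+^p/p!$, $0\le k<\ell$. At position $x$, take the exterior product of the basis functions that have started, and contract it with the evaluations at the points already passed. Then replace each function by its vector of derivatives at $x$. This element starts as $e_0\wedge\cdots\wedge e_{p-1}$. Up to sign, it evolves by $U_t$ between events and by $P^-$ at a point. At a knot it evolves by $P^+$, because the new function vanishes at all earlier points. Its final value is the determinant, up to sign.

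For (c), it suffices to exhibit one path of positive weight. Keep the initial particles packed at the lowest sites, and the added particles packed at the highest sites. Before each point, move the lowest particle to site $0$. At the end of each cell, move the surviving added particles down one step. These moves are possible because $0\le d_k\le p$. If $\ell\ge p$, all $d_\ell$ survivors are added particles. They occupy the highest sites, so the last move can take them to any state of $d_\ell$ particles in $\{0,\ldots,p-1\}$.

Finally, each point $t$ enters only through $U_{-t}P^-U_t$. This is contraction with the functional $(1,t,\ldots,t^p/p!)$, which proves (d). □

Write $|T|$ for the sum of the entries of a nonnegative matrix, and $\min T$ for its smallest entry. For nonnegative matrices,
$$(\min P)\,|X|\,|Z|\le|XPZ|\le|P|\,|X|\,|Z|.\tag{5}$$

Call $w$ a *chain from $d$* if it is admissible from both $d$ and $d+1$. Define its gain and the associated moments by
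$$g_d(w)=\frac{|T_{d+1}(w)|}{|T_d(w)|},\qquad J_\ell(s)=\sum_{d=0}^{p-1}\int g_d(w)^s\,dw,\qquad\Psi(s)=\limsup_{\ell\to\infty}J_\ell(s)^{1/\ell}.$$
The integral is over chains from $d$ of length $\ell$, and $J_0=1$.

For $w\in\Omega_\ell$, let $v_i$ be the spline equal to one at $t_i$ and zero at the other points. By Cramer's rule and Lemma 1(b), for almost every $x$,
$$|v_i(x)|=T_p(w')/T_p(w),\tag{6}$$
where $w'$ is $w$ with $t_i$ replaced by $x$. If $x>t_i$, this replacement raises the levels between $t_i$ and $x$ by one, and leaves the others unchanged.

LEMMA 2. *For $0\le s<1/p$, all $I_\ell(s)$ are finite, $\Psi(s)<\infty$, and $\Phi(s)\le\max\{\zeta,\Psi(s)\}$.*

*Proof.* By Lemma 1 and (R4), $|T_d|^{-s}$ is integrable over the admissible words of any fixed length. So is $(\min T_d)^{-s}$ if that length is at least $p$. Split a chain of length $\ell\ge p$ into pieces of between $p$ and $2p-1$ cells. Then $|T_d|$ is at least the product of the minimal entries for the pieces, and $|T_{d+1}|\le C^\ell$. Integrating and summing over the levels at the junctions gives $J_\ell(s)\le C^\ell$.

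Since $s<1$,
$$\Lambda(w)^s\le\sum_i\sum_k\sup_{x\text{ in cell }k}|v_i(x)|^s.$$
By (6) and (R4), each $I_\ell(s)$ is finite. Now let $\ell\ge2p$, and let $t_i$ lie in cell $j$. By reflection it suffices to treat $k\ge j$.

If $k-j\ge2p$, split $w$ into consecutive words $w_1,\ldots,w_5$. Here $w_2$ consists of the $p$ cells starting with cell $j$, and $w_4$ of the $p$ cells ending with cell $k$. The matrices of $w_1$ and $w_5$ are the same in the numerator and denominator of (6). By (5), throughout cell $k$,
$$|v_i(x)|\le\frac{C\,g(w_3)}{\min T(w_2)\,\min T(w_4)},$$
where the starting levels are those of $w$. The left side vanishes if $w_3$ is not a chain.

If $k-j<2p$, take a single piece of $2p$ cells containing both cells. Then $|v_i(x)|$ is at most $C$ divided by the minimal entry for that piece.

Integrate over the pieces separately, using (4) for the outer ones. This gives
$$I_\ell(s)\le C\ell\sum_{h=0}^\ell\zeta^{\ell-h}J_h(s),$$
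and the lemma follows. □

LEMMA 3. *(a) For $0\le s<1/p$, $\Psi(s)\le\Phi(s)$.*

*(b) Suppose that $0<\theta_1\le1/e$, $0<s_1<1/p$ and $\theta_1\Phi(s_1)>1$, and let $s>s_1$. For every $t\ge2$ there are $\ell\le C\log t$ and $E_t\subset\Omega_\ell$ such that $\Lambda\ge t$ on $E_t$ and $\theta_1^\ell\,\mathrm{vol}(E_t)\ge t^{-s}/C$.*

*Proof.* Any two levels in $\{0,\ldots,p-1\}$ can be joined by a chain of $p$ cells, since a level can rise by one or fall by any amount in a cell. For each ordered pair of levels, fix a compact set of such chains with positive volume, and call them *links*. By Lemma 1(c), all entries of both matrices of a link lie in $[1/C,C]$. Let $v_0$ be the smallest volume of these sets.

A *head* is a cell with $p+1$ points, taken from a fixed compact set of positive volume. A *tail* is a cell with one point in $[1/4,1/2]$. Given chains $w_1,\ldots,w_m$, form the word
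$$w=(\text{head},\ \text{link},\ w_1,\ \text{link},\ \ldots,\ w_m,\ \text{link},\ \text{tail}).$$
The head leads from level $p$ to level $0$. The links are chosen to match the levels of the chains, and the last link ends at level $0$. By (R1), interpolation at $w$ is uniquely solvable.

Apply (6) with $t_i$ in the head and $x$ at position $3/4$ in the tail. The modified head and tail are admissible, so their matrices have $|T|\ge1/C$ by compactness. Using (5) at every link gives
$$\Lambda(w)\ge\prod_{j=1}^m\{g(w_j)/C_0\},\tag{7}$$
where $C_0$ depends only on $p$. The case $m=1$ yields $I_{\ell+2p+2}(s)\ge J_\ell(s)/C$, which proves (a).

For (b), Lemma 2 and $\theta_1\zeta<1$ show that $\theta_1\Psi(s_1)>1$. So $\theta_1^hJ_h(s_1)$ is unbounded in $h$. For $\gamma\ge1$, let $S$ be the set of chains of length $h$ with given initial and final levels and with gain at least $\gamma$. The quantities $\gamma^s\theta_1^h\mathrm{vol}(S)$ are unbounded as $h$, $\gamma$ and the levels vary. Otherwise, (4) and integration over $\gamma$ would bound $\theta_1^hJ_h(s_1)$, because $s>s_1$.

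Since $\theta_1^h\mathrm{vol}(S)\le C$ by (4), large values of these quantities force $\gamma$ to be large. We can therefore fix $h$, $\gamma$ and $S$ such that
$$\gamma\ge2C_0,\qquad\theta_1^{h+p}v_0\,\mathrm{vol}(S)\ge(\gamma/C_0)^{-s}.$$
Let $E_t$ consist of the words above with all $w_j\in S$ and $m=\lceil\log t/\log(\gamma/C_0)\rceil$. The claims follow from (7), because volumes multiply under concatenation. □

The next lemma converts an arbitrary design into an interpolation problem. It keeps as many points as the rank allows, and it makes few changes in the interval that determines the interpolant on any given cell.

LEMMA 4. *Let $w$ be a word of length $\ell$ with counts $n_k$. There are counts $\tilde n_k$, depending only on $(n_1,\ldots,n_\ell)$, with the following properties.*

*(a) They are the counts of a word in $\Omega_\ell$, and $\sum_k\min(n_k,\tilde n_k)=\mathrm{rank}\,N(w)$.*

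*(b) Let $z_0=p,\ldots,z_\ell=0$ be their levels. Every cell lies in an interval $[a,b]$ with $z_a=p$ and $z_b=0$ in which $\tilde n_k\ne n_k$ for at most $p+5$ cells.*

*Proof.* By (R1), the count vectors of $\Omega_\ell$ correspond to paths in $\{0,\ldots,p\}$ from $z_0=p$ to $z_\ell=0$ with $z_k\le z_{k-1}+1$.

The maximum of $\sum_k\min(n_k,\tilde n_k)$ over these paths is the rank. Indeed, any independent set of evaluations can be extended to a word in $\Omega_\ell$. Conversely, membership of $\Omega_\ell$ depends only on the counts, so any choice of $\min(n_k,\tilde n_k)$ points in each cell gives independent evaluations. As $\sum_k\tilde n_k=\ell+p$, part (a) amounts to minimizing
$$\sum_k|\tilde n_k-n_k|=\sum_k|z_k-b_k|,\qquad b_k=z_{k-1}+1-n_k.$$

Put $y_\ell=0$. Working backwards, let $y_{k-1}$ be the point of $[0,p]$ nearest to $y_k+n_k-1$, and let $\Delta_k$ be the distance between these two numbers. Since $z_{k-1}\in[0,p]$, we have $|b_k-y_k|=|z_{k-1}-y_{k-1}|+\Delta_k$. Hence
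$$|z_k-b_k|\ge\Delta_k+|z_{k-1}-y_{k-1}|-|z_k-y_k|,$$
with equality if $z_k$ lies between $b_k$ and $y_k$. The sum of the right sides does not depend on the path. So any path with every $z_k$ between $b_k$ and $y_k$ is a minimizer.

We construct such a path in alternating phases. A descending phase starts at level $p$ and uses
$$z_k=\max\{0,\min(b_k,y_k)\}$$
until it reaches $0$. An ascending phase then uses
$$z_k=\min\{z_{k-1}+1,\max(b_k,y_k)\}$$
until it reaches $p$. At the last step we set $z_\ell=0=y_\ell$, whatever the phase. Each of these choices lies in $[0,p]$, is at most $z_{k-1}+1$, and lies between $b_k$ and $y_k$. This proves (a).

After any step of a descending phase, $z_k\le y_k$. If the phase continues, then $y_k>0$, so $y_k\le y_{k+1}+n_{k+1}-1$ and $b_{k+1}\le y_{k+1}$. Thus $z_{k+1}=\max(0,b_{k+1})$. Only the first and last cells of the phase can have changed counts.

In an ascending phase, every step raises the level until the first step with $z_k\ge y_k$. If the phase continues from there, then $y_k<p$, so $y_k\ge y_{k+1}+n_{k+1}-1$ and $z_{k+1}=b_{k+1}\ge y_{k+1}$. By induction there is no further change in that phase. At most $p$ of its cells are therefore changed.

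A cell in a descending phase lies in the interval formed by that phase. For a cell in an ascending phase, add the two adjacent descending phases, stopping at $\ell$ if necessary. Allowing for the last step, at most $2+p+2+1$ cells are changed. □

*Proof of Proposition 1.* Finiteness follows from Lemma 2, monotonicity from $\Lambda\ge1$, and log-convexity from Hölder's inequality. Together these give continuity. By (4), $\Phi(0)\le\zeta<e$.

A word with one point in each cell is a chain from level $0$. For a single cell with its point at $t$, we have $T_0=t^p/p!$, and the entry of $T_1$ from $e_0$ to $e_0$ is $(1-t^p)/p!$. Therefore
$$J_\ell(s)^{1/\ell}\ge\int_0^1(t^{-p}-1)^s\,dt=\frac{\Gamma(1/p-s)\,\Gamma(1+s)}{\Gamma(1/p)}.$$
Lemma 3(a) gives (2). For $p=1$ these are the only chains and the matrices are scalars, so the last display is an equality. The final claim follows from $\Psi\le\Phi\le\max(\zeta,\Psi)$. □

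*Proof of Theorem 2.* Points separated by $p$ empty cells share no B-spline. Such gaps therefore split $N$ into diagonal blocks, whose positive singular values together are those of $N$.

Under the Poisson law, a given interval of $\ell$ cells has no such gap with probability at most $Ce^{-\ell/C}$. By (R3), the event $\mathcal A$ that every block spans at most $n^{1/2}$ cells has probability tending to one.

*Upper bound.* Fix $s\in(0,\alpha)$, and choose $\theta_2>\theta$ with $\theta_2\Phi(s)<1$. Let $w$ be the Poisson configuration on a given interval of $\ell\le n^{1/2}$ cells.

Form a word $\tilde w$ with the counts of Lemma 4 by deleting randomly chosen points, or adding independent uniform points, in the changed cells. It retains exactly $m=\mathrm{rank}\,N(w)$ of the original points. The $m$th largest singular value of $N(w)$ is at least that of the retained rows. The latter is at least the smallest singular value of the square matrix $N(\tilde w)$. By (R2), the pseudoinverse satisfies
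$$\|N(w)^+\|\le C\ell^{1/2}\Lambda(\tilde w).$$

On each interval $[a,b]$ of Lemma 4(b), the restriction of $\tilde w$ is a translate of a word in $\Omega_{b-a}$. It determines the interpolant on that interval. Hence $\Lambda(\tilde w)$ is at most the largest Lebesgue constant of these restrictions.

Fix an interval of $h$ cells and a count vector $(m_k)$ of $\Omega_h$. Given $\eta>0$ and $n$ large, the intensity on the interval lies in $[c',(1+\eta)c']$ for some $c'$ with $c'e^{-c'}\le\theta+\eta$. The probability that $n_k=m_k$ in all but at most $p+5$ cells is at most
$$Ch^{p+5}e^{-c'h}\{(1+\eta)c'\}^{h+p}\Big/\prod_km_k!.$$
Here we used that the Poisson probabilities of the omitted counts are bounded below, since $m_k\le p+1$.

Given all the original counts, and given that they lead to the new counts $(m_k)$, the restriction of $\tilde w$ has density at most $(1+\eta)^{h+p}\prod_km_k!$. For small $\eta$, the product of the two bounds is at most $C\theta_2^h$. Summing over intervals and count vectors gives
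$$E\|N(w)^+\|^s\le C\ell^2\sum_{h\ge1}\theta_2^hI_h(s)\le C\ell^2.$$

A block of $\ell$ cells has at most $\ell+p$ positive singular values. By Markov's inequality and (R3), the original design satisfies
$$E\{\nu(u)1_{\mathcal A}\}\le Cn\sum_{\ell\ge1}\ell\min(e^{-\ell/C},\ell^2u^s).$$
Bound the minimum by a weighted geometric mean, with weight close to one on the second term. Since $s<\alpha$ was arbitrary, for every $s\in(0,\alpha)$ and all large $n$,
$$E\{\nu(u)1_{\mathcal A}\}\le Cnu^s\qquad(u>0).\tag{8}$$

*Lower bound.* Take $\alpha<s_1<s<1/p$ with $as<1$, and choose $\theta_1<\theta$ with $\theta_1\Phi(s_1)>1$. On a fixed small interval near a maximizer in the definition of $\theta$, the intensity lies, for large $n$, in a range $[c',c'']$ with $c'e^{-c''}\ge\theta_1$.

Put $t=u_n^{-1}\log(1/u_n)$, and take $\ell$ and $E_t$ from Lemma 3(b). The chosen interval contains at least $n/(C\log t)$ disjoint windows of $\ell+2p$ cells. Call a window successful if it consists of a word in $E_t$ with $p$ empty cells on each side. By (R2), each successful window supplies a positive singular value of $N$ that is at most $(\ell+p)^{1/2}/t$. This is at most $u_n$ for large $n$.

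Under the Poisson law the windows are independent. Each succeeds with probability at least $\theta_1^\ell\mathrm{vol}(E_t)/C\ge t^{-s}/C$. The expected number of successes is thus at least $nt^{-s}/(C\log t)$, which exceeds a positive power of $n$. By Chernoff's inequality, at least half the expected number occur, except with probability $o(n^{-1/2})$. By (R3), the same count is reached under the original design with probability tending to one.

Letting $s\downarrow\alpha$ and using (8) proves (a). For (b), part (a) gives $\nu(n^{-a})\ge1$ with probability tending to one when $0<a<1/\alpha$. When $a>1/\alpha$, inequality (8) gives $\nu(n^{-a})=0$ with probability tending to one. □

*Proof of Theorem 1.* Let $h_k$ be the smallest $h\ge1$ such that at least $2q$ occupied cells lie within distance $h$ of cell $k$. Let $W_k$ be the union of all cells within that distance. By (R3), $\mathrm{pr}(h_k>h)\le Ce^{-h/C}$ for $h\le\log^2n$. We work on the event that all $h_k\le\log^2n$, whose probability tends to one.

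Every spline $v$ with coefficients $\beta$ satisfies
$$\sup_{W_k}v^2\le Ch_k^{2q-1}\Big\{\sum_{x_i\in W_k}v(x_i)^2+\sum_{j\sim W_k}(\nabla_q\beta)_j^2\Big\}.\tag{9}$$
The second sum runs over the $O(h_k)$ differences formed from B-splines that are nonzero in $W_k$.

To prove (9), choose $q$ design points in $W_k$ at mutual distances at least one. The polynomial of degree less than $q$ that interpolates $v$ there is bounded on $W_k$ by $Ch_k^{q-1}\max|v(x_i)|$. By Rolle's theorem, the remainder is bounded by $Ch_k^{q-1}$ times the total variation of $v^{(q-1)}$ on $W_k$. By the derivative formula for B-splines, this variation is at most $\sum_{j\sim W_k}|(\nabla_q\beta)_j|$, including when $q=p+1$. The Cauchy–Schwarz inequality gives (9).

For $\mu>0$, put $H=N^tN+\mu D$. We have $H^{-1}N^tNH^{-1}\le H^{-1}$. For $x$ in cell $k$, inequality (9) and (A3) give
$$\mathrm{var}_X\{\hat f(x)\}\le\sigma^2\sup_{\beta\ne0}\frac{\{N(x)\beta\}^2}{\beta^tH\beta}\le\frac{Ch_k^{2q-1}}{\min(1,\mu)}.\tag{10}$$
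Averaging over the cells and using the tail bound for $h_k$ proves (a).

For (b), we may take $A_n=\min(\mu^{-1/2},n^{1/\alpha})$, which changes it by a bounded factor. Let $\tau_j$ be the positive singular values of $N$, with left and right singular vectors $\xi_j$ and $\chi_j$. Let $\hat\beta_j$ be the solution of (1) for the data vector $\xi_j$. Data orthogonal to the range of $N$ give the zero fit. So by (R2), $V$ lies between two constant multiples of $n^{-1}\sum_j\|\hat\beta_j\|^2$.

Comparison with $\beta=0$ and $\beta=\chi_j/\tau_j$ in (1) gives
$$\|\xi_j-N\hat\beta_j\|^2+\mu\hat\beta_j^tD\hat\beta_j\le\min(1,C_1\mu/\tau_j^2).$$
It follows that
$$\|N\hat\beta_j\|\le2,\qquad\|\nabla_q\hat\beta_j\|^2\le C\min(\mu^{-1},\tau_j^{-2}).\tag{11}$$
If $\tau_j^2\ge4C_1\mu$, then also $\tau_j\chi_j^t\hat\beta_j=\xi_j^tN\hat\beta_j\ge1/2$, and so
$$\|\hat\beta_j\|\ge1/(2\tau_j).\tag{12}$$
By continuity, (11) and (12) hold for $\mu=0$ as well. Fix $\eta\in(0,1)$.

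*Lower bound for $V$.* By Theorem 2(a), there are $nA_n^{-\alpha(1-\eta)+o_P(1)}$ positive singular values not exceeding $A_n^{-(1-\eta)}$. Since $\mu^{1/2}\le1/A_n$, inequality (8) shows that at most $nA_n^{-\alpha+o_P(1)}$ of them have $\tau_j^2<4C_1\mu$. Applying (12) to the others gives
$$V\ge A_n^{(2-\alpha)(1-\eta)+o_P(1)}.$$

*Upper bound for $V$.* Put $Z_n=\sum_j\min(\mu^{-1},\tau_j^{-2})$ and $B_n=A_n^{1+\eta}$. Either $\mu^{-1}\le B_n^2$ or $A_n=n^{1/\alpha}$. In the second case, Theorem 2(b) gives $\tau_j^{-2}\le B_n^2$ for all $j$, with probability tending to one. In both cases, with probability tending to one,
$$Z_n\le\sum_j\min(B_n^2,\tau_j^{-2})\le n+2\int_{1/B_n}^1u^{-3}\nu(u)\,du.$$
By (8), $Z_n=O_P(nB_n^{2-s})$ for every $s\in(0,\alpha)$.

Consider first the cells with $h_k\le A_n^\eta$. Each design point and each difference occurs in (9) for at most $CA_n^\eta$ of them. Apply (9) to every $\hat\beta_j$ and use (11). These cells then contribute at most $CA_n^{2q\eta}(1+Z_n/n)$ to $V$.

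If $A_n=n^{1/\alpha}$, there are no other cells for large $n$. If $A_n=\mu^{-1/2}$, then (10) bounds the expected contribution of the other cells by $CA_n^2\exp(-A_n^\eta/C)$, which tends to zero. Hence
$$V=O_P\{A_n^{2q\eta+(1+\eta)(2-s)}\}.$$
Letting $\eta\downarrow0$ and $s\uparrow\alpha$ in the two bounds gives $\log V/\log A_n\to2-\alpha$ in probability.

*Bias.* Let $\beta_f$ contain the values of $f$ at the centres of the B-spline supports, with $f$ extended by constants outside its domain. Since $f$ is Lipschitz, the corresponding spline is uniformly within $O(n^{-1})$ of $f$, and $\|\nabla_q\beta_f\|^2=O(n^{-1})$. The vector of means is therefore $N\beta_f+R$, with $\|R\|^2=O(n^{-1})$.

By the Cauchy–Schwarz inequality, the fit to $R$ has integrated square at most $\|R\|^2V/\sigma^2$ on the original scale. The solution $\bar\beta$ for the data $N\beta_f$ satisfies
$$\|N(\bar\beta-\beta_f)\|^2+\mu\bar\beta^tD\bar\beta\le\mu\beta_f^tD\beta_f.$$
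For $0<\mu\le1$, and in the limit for $\mu=0$, both $\|N(\bar\beta-\beta_f)\|^2$ and $\|\nabla_q(\bar\beta-\beta_f)\|^2$ are thus $O(n^{-1})$. By (9), the spline with coefficients $\bar\beta-\beta_f$ tends to zero uniformly. Consequently,
$$\mathrm{MISE}=V\{1+O(n^{-1})\}+o_P(1).$$

Finally, the matrix that maps the data to the fitted values has eigenvalues in $[0,1]$. The average variance is therefore at most $\sigma^2$, and the bounds above make the average squared bias $O(n^{-2})$. □
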